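# Optimal Privacy Amplification by Filtering and Subsampling in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Koga, Meehan and Chaudhuri showed that filtering a count time series and keeping each time step with probability $p$ reduces its sensitivity from $\sqrt I$ to $\alpha\sqrt I$, where $I$ bounds how often one person participates. Their $\alpha^2$ is at least $\max(p,L)$, where $L$ is the energy of the filter. We show that the right quantity is $E_p\le\min(p,L)$, the energy of the filter in its strongest $p$-fraction of frequencies. Once $I$ exceeds an explicit threshold, stationary Gaussian noise achieves error $O(\sqrt{IE_p\ln(1/\delta)}/\epsilon)$ per released sample, and no $(\epsilon,\delta)$-differentially private mechanism does better by more than an absolute constant. On some filters the variance is smaller by a factor of order $1/p$ than that of white noise under exact accounting, and than that of any private release of the whole series. For every filter and every $I$, we also determine the optimal error within a factor $O(\log(1/\delta))$. Under Rényi privacy of order two, we determine the optimal variance within a factor tending to $2-p$ at high privacy.

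## 1 Introduction

Consider a transit agency that counts the passengers entering a station every few minutes. Planners want a smoothed version of this series, and they need it at only a fraction of the time steps. A commuter appears in the series many times, so protecting a whole travel history with differential privacy (DP) takes a great deal of noise. Smoothing and discarding time steps should both reduce that noise.

Koga et al. (2022) made this precise. Their mechanism applies a filter $h$, retains each time step with probability $p$, and adds white Gaussian noise. Their main theorem bounds the sensitivity by $\alpha\sqrt I$ with high probability. It requires $\alpha^2\ge\max(p,L)$, where $L=\|h\|_2^2$, and its failure probability grows with the length of the series.

We start from two observations. First, a filter can be strong on only a few frequencies, and noise confined to those frequencies costs little variance. Second, subsampling makes white noise of variance $s^2$ about as protective as white noise of variance $s^2/p$. We therefore cover the strong frequencies with correlated noise and the others with white noise. The resulting variance is governed by

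$$E_p=\frac1T\sum_{\text{the }pT\text{ largest}}|\hat h_k|^2\ \le\ \min(p,L),$$

where $T$ is the length of the series.

Most of our work goes into showing that nothing better is possible. The lower bounds apply to all private mechanisms, including biased ones and those whose noise depends on the data or on the sampled times. Our results are as follows.

- We replace $\alpha\sqrt I$ by $2\sqrt{IE_p}$ plus a term that does not grow with $I$ (Theorem 2).
- For a filter of width $w$ and $I\gtrsim(w+1/E_p)\ln(1/\delta)$, the optimal error is $\Theta(\sqrt{IE_p\ln(1/\delta)}/\epsilon)$ (Theorem 3).
- With no condition on the filter or on $I$, a convex program determines the optimal error up to factors independent of $T$, $I$ and the filter (Theorems 4 and 5).

### 1.1 Related Work

The closest work is that of Koga et al. (2022), whose setting we keep. Chen et al. (2024) analyze coordinate subsampling through $\ell_2$ and $\ell_\infty$ bounds on one contribution, and our Proposition 1 is an elementary estimate in that spirit. They also treat correlated noise, but they mask each client's input before the linear map is applied. Choquette-Choo et al. (2024) and Dong and Ganesh (2026) amplify correlated noise by sampling participants. Schuchardt et al. (2025) sample time windows to train forecasting models. Here the *outputs* of the linear map are sampled, and the sample is public.

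Without subsampling, correlated noise is a standard tool. Le Ny and Pappas (2014) and Fawaz et al. (2013) use it for filtering. Edmonds et al. (2020) show that factorization mechanisms are optimal on large datasets, up to a factor depending on $\delta$. Theorem 4 extends their characterization from $p=1$ to every sampling rate in our setting. Our convex program is the Ky Fan norm program that Nikolov (2015) introduced for a different problem, query release on small databases.

The lower bounds borrow several ideas. The reduction to data-independent noise is due to Bhaskara et al. (2012). The passage to the covariance of that noise follows Edmonds et al. (2020) and Nikolov and Tang (2024). Combining a tracing attack with group privacy to gain $\sqrt{\ln(1/\delta)}$ is due to Steinke and Ullman (2016). Our interpolation lemma adapts the fourth-moment method used by Haagerup and Musat (2007) for noncommutative Khintchine inequalities.

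## 2 Preliminaries and Problem Setting

Time steps are elements of $\mathbb Z_T$, and an *arc* is a set of cyclically consecutive steps. A dataset is a finite multiset of participation patterns $d\in\{0,1\}^T$, and its count signal $x$ is their sum. Neighboring datasets differ by adding or removing one pattern.

**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr\{M(D)\in\mathcal E\}\le e^\epsilon\Pr\{M(D')\in\mathcal E\}+\delta$ for all neighbors $D,D'$ and all events $\mathcal E$. It is $(2,\rho)$-Rényi DP (Mironov, 2017) if $\chi^2(M(D)\,\|\,M(D'))\le e^\rho-1$ for all neighbors.

We use the Gaussian mechanism in the following form (Dwork and Roth, 2014). If $\epsilon\in(0,1)$, $\|y\|_2\le\Delta$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$, then $\mathcal N(0,\sigma^2\mathrm{Id})$ and $\mathcal N(y,\sigma^2\mathrm{Id})$ satisfy the $(\epsilon,\delta)$ inequality in both orders.

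A *filter* is a vector $h\in\mathbb R^T$ with $\|h\|_1=1$. Its circulant matrix $A_{st}=h_{s-t}$ has eigenvalues $\hat h_k=\sum_th_te^{-2\pi ikt/T}$ and spectral norm $\|A\|\le1$. We put $L=\|h\|_2^2$.

The random set $J$ contains each time step independently with probability $p\in(0,1]$. We write $u_J$ for a subvector, $A_J$ for the rows of $A$ in $J$, $S_{JJ}$ for a principal submatrix, and $\Pi_J$ for the $T\times T$ coordinate projection. All matrices are real, and $\tau(S)=\operatorname{tr}(S)/T$.

A *release mechanism* outputs $J$, which has the above law on every dataset, together with a vector $z\in\mathbb R^J$. Its error per sample is given by

$$\mathrm{err}(M)^2=\sup_D\ \frac1{pT}\,\mathbb E\|z-(Ax)_J\|_2^2 .$$

To measure sensitivity against correlated noise, define for $S\succeq0$

$$\|u\|_S=\inf\{t\ge0:uu^\top\preceq t^2S\}.$$

This equals $\sqrt{u^\top S^{-1}u}$ when $S$ is invertible.

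## 3 Privacy Amplification with Shaped Noise

### 3.1 Assumption

We make the same assumption on the data as Koga et al.

**Assumption 1.** Every pattern belongs to $\mathcal D=\{d\in\{0,1\}^T:\sum_td_t\le I\}$, where $1\le I\le T$ is an integer.

Let $V=\{Ad:d\in\mathcal D\}$ be the set of possible contributions to the filtered signal, and let $\Delta_\infty=\max_{v\in V}\|v\|_\infty\le1$.

**Definition 2.** A *noise shape* is a circulant matrix $N\succeq0$ with unit diagonal. A number $\Delta$ is a *$\delta'$-sensitivity* for $N$ if $\Pr\{\|v_J\|_{N_{JJ}}>\Delta\}\le\delta'$ for each $v\in V$.

For $N=\mathrm{Id}$ this is the usual $L_2$ sensitivity. The unit diagonal ensures that equal sensitivities cost equal variance per sample, whatever the shape. The failure event may depend on the individual, which is all that DP needs.

### 3.2 Sensitivity Reduction

#### 3.2.1 Sensitivity Reduction with White Noise

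The result we improve is the following. It is stated for $\|A\|=1$, which holds when $h\ge0$, and $\mathrm{srank}(A)=\|A\|_F^2/\|A\|^2$.

**Theorem 1 (Koga et al., 2022, Theorem 4).** Let $\sqrt p\le\alpha\le1$ and $\theta=\alpha^2/p$. Except with probability $2\,\mathrm{srank}(A)(e^{\theta-1}/\theta^\theta)^{p/L}$, we have $\|A_J\|\le\alpha$, and hence $\|v_J\|_2\le\alpha\sqrt I$ for all $v\in V$.

Every row of $A$ has norm $\sqrt L$. So $\alpha^2\ge\max(p,L)$ whenever the failure probability is below $\Pr\{J\ne\emptyset\}$.

Treating one individual at a time already removes the prefactor and improves the exponent. From now on, $\delta'\in(0,1)$ and

$$\ell=\sqrt{\tfrac12\ln(1/\delta')}.$$

**Proposition 1.** With $\alpha,\theta$ as above, each $v\in V$ satisfies $\Pr\{\|v_J\|_2>\alpha\sqrt I\}\le(e^{\theta-1}/\theta^\theta)^{p\max(I,1/L)}$. Moreover, each $u\in\mathbb R^T$ satisfies

$$\Pr\{\|u_J\|_2>\sqrt p\,\|u\|_2+\ell\|u\|_\infty\}\le\delta'.\tag{1}$$

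Corollary 2 will show that even exact accounting leaves white noise far from optimal for some filters.

#### 3.2.2 Sensitivity Reduction with Correlated Noise

Let $\mathcal P$ be the set of circulant matrices $P$ with $0\preceq P\preceq\mathrm{Id}$ and $\tau(P)\le p$. Our bounds involve three parameters.

The *top energy* of the filter is

$$E_p=\max_{P\in\mathcal P}h^\top Ph=\max_{P\in\mathcal P}\tau(PAA^\top).$$

When $pT$ is an integer, this is the sum displayed in the introduction. It always satisfies $pL\le E_p\le\min(p,L)$.

The *width* $w$ is the least length of an arc $H$ with $\sum_{t\notin H}h_t^2\le E_p/16$. A filter with $r$ consecutive taps has $w\le r$. Call $h$ *unimodal* if $h\ge0$ and its nonempty superlevel sets are arcs, as for Gaussian, exponential and moving-average filters. Such a filter is at most $1/j$ at distance $j$ from its peak. Keeping the steps within distance $\lceil16/E_p\rceil$ of the peak then shows that $w\le35/E_p$.

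The third parameter is

$$\gamma_p^2=\min\big\{\tau(\Sigma)+p\lambda:\ \Sigma\succeq0\text{ circulant},\ \lambda\ge0,\ vv^\top\preceq\Sigma+\lambda\,\mathrm{Id}\text{ for all }v\in V\big\}.\tag{2}$$

This is the cheapest way to cover $V$ when white noise is charged only a $p$-fraction of its variance.

**Theorem 2.** For every filter and all $I$, $p$ and $\delta'$, each of the following is a $\delta'$-sensitivity for a suitable noise shape.

(a) $\sqrt I\,\big(\|h'\|_2+\sqrt p\,\|A''\|\big)+\ell\|h''\|_1$, for any splitting $h=h'+h''$, where $A''$ is the circulant matrix of $h''$.

(b) $2\sqrt{IE_p}+\ell\big(1+\sqrt{2wE_p}\big)$.

(c) $\gamma_p+\ell(\gamma_p+\Delta_\infty)$.

In (a), the part $h'$ is protected by noise that has passed through $h'$, and the part $h''$ by white noise. The choice $h''=0$ is classical input perturbation and gives $\sqrt{IL}$, so the best splitting is never worse than Theorem 1. Part (b) comes from an explicit splitting that clips the spectrum of $h$. For every unimodal filter it gives the sensitivity

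$$2\sqrt{IE_p}+7\sqrt{\ln(1/\delta')}.$$

All proofs are in Appendix A.

### 3.3 Algorithm

> **Algorithm 1.** *Input:* count signal $x$, filter $A$, parameters $I,p,\epsilon,\delta$.
> 1. Take a shape $N$ and its sensitivity $\Delta$ from Theorem 2, with $\delta'=\delta/2$.
> 2. Set $\sigma=\Delta\sqrt{2\ln(3/\delta)}/\epsilon$.
> 3. Draw $J$ and, independently, $\xi\sim\mathcal N(0,\sigma^2N)$.
> 4. Output $J$ and $z=(Ax+\xi)_J$.

The output can then be interpolated at no privacy cost. With the shape from part (b), the algorithm runs in time $O(T\log T)$ using the fast Fourier transform. We do not claim an efficient method for solving (2).

**Corollary 1.** For $\epsilon,\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-DP and has error $\sigma$.

#### 3.3.1 Privacy When Assumption 1 Fails

Like the mechanism of Koga et al., Algorithm 1 tolerates an underestimate of $I$.

**Proposition 2.** Suppose individuals participate up to $cI$ times, where $c>1$ and $\sqrt c\,\epsilon<1$. With a shape from Theorem 2(a) or (b), Algorithm 1 is $(\sqrt c\,\epsilon,\delta)$-DP.

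## 4 Optimality

We now ask three questions.

1. Can any mechanism improve on the dependence on $E_p$?
2. What is the best error when $I$ is small or the filter is very wide?
3. How much is gained over existing approaches?

### 4.1 Setup

Let $\mathrm{OPT}_{\epsilon,\delta}$ be the infimum of $\mathrm{err}(M)$ over all $(\epsilon,\delta)$-DP release mechanisms on datasets satisfying Assumption 1. Define $\mathrm{OPT}_\rho$ in the same way for $(2,\rho)$-Rényi DP.

Privacy holds only on average over $J$, so lower bounds for a fixed set of queries cannot be applied one $J$ at a time. We instead let the adversary interpolate the samples by the following rule.

**Lemma 1.** Let $Y$ be circulant with $Y^\top Y\in\mathcal P$. There are matrices $W_J\in\mathbb R^{T\times J}$ such that

$$\mathbb E[W_Ju_J]=Yu\ \text{ for all }u\in\mathbb R^T,\qquad\|W_J\|^2\le\frac{2-p}{p}\ \text{ for every }J.$$

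The obvious unbiased rule is $p^{-1}Y\Pi_J$, for which matrix Chernoff bounds lose a logarithm of the dimension. Lemma 1 avoids that loss, which is why our constants do not depend on $T$.

### 4.2 Results for Filters of Bounded Width

**Theorem 3.** Let $C=10^5$. Suppose $\epsilon\in(0,1)$, $0<\delta\le(\epsilon p/C)^2$ and $I\ge C(w+1/E_p)\ln(1/\delta)$. Then

$$\frac1{2304}\cdot\frac{\sqrt{IE_p\ln(1/\delta)}}{\epsilon}\ \le\ \mathrm{OPT}_{\epsilon,\delta}\ \le\ 3\cdot\frac{\sqrt{IE_p\ln(1/\delta)}}{\epsilon}.$$

Algorithm 1 with the shape from Theorem 2(b) achieves the upper bound.

We have not optimized the constants. For unimodal filters, the condition on $I$ is just $IE_p\gtrsim\ln(1/\delta)$. Some relation between $I$ and $\delta$ is necessary, because Laplace noise has error $O(I/\epsilon)$ for every $\delta$.

### 4.3 Results for Arbitrary Filters

The next two theorems hold for every filter and all $T$, $I$ and $p$.

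**Theorem 4.** If $\epsilon\in(0,1)$ and $0<\delta\le\epsilon p/40$, then

$$\frac{\gamma_p+\Delta_\infty}{47\,\epsilon}\ \le\ \mathrm{OPT}_{\epsilon,\delta}\ \le\ \frac{2\ln(3/\delta)}{\epsilon}\,(\gamma_p+\Delta_\infty).$$

The restriction $\delta<p$ cannot be dropped. For the identity filter and $I=1$, releasing $x_J$ exactly is $(0,p)$-DP.

**Theorem 5.** Let $\rho>0$ and $\chi=e^\rho-1$. Then

$$\frac{\gamma_p^2}{(2-p)\chi}\ \le\ \mathrm{OPT}_\rho^2\ \le\ \frac{\gamma_p^2}{p\ln(1+\chi/p)}.$$

The ratio of these bounds is below $3$ when $\chi\le p$, and it tends to $2-p$ as $\rho\to0$.

### 4.4 Discussion

For the identity filter, $E_p=p$. For a moving average of length $r$, $E_p$ has order $\min(p,1/r)$. For such single-scale filters, Theorem 3 shows that the better of white noise and input perturbation is optimal up to a constant. For a filter with two time scales, both can be far from optimal.

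**Corollary 2.** Let $r=\lceil p^{-2}\rceil$ and

$$h=\sqrt p\,\mathbf 1_{\{0\}}+\frac{1-\sqrt p}{r}\,\mathbf 1_{\{0,\dots,r-1\}}.$$

Take $\epsilon,\delta$ as in Theorem 3 and $I\ge3Cp^{-2}\ln(1/\delta)$, and put $\sigma_0=\sqrt{I\ln(1/\delta)}/\epsilon$. Algorithm 1 has error at most $6p\,\sigma_0$. In contrast, an $(\epsilon,\delta)$-DP mechanism has error $\Omega(\sqrt p\,\sigma_0)$ if it is of either of these kinds:

(i) it adds white Gaussian noise of a fixed variance to $(Ax)_J$;

(ii) it computes an $(\epsilon,\delta)$-DP estimate of all of $Ax$ and then restricts it to an independent $J$.

Case (i) covers the mechanism of Koga et al. under any accounting method. Case (ii) covers the optimal factorization mechanism for $A$. Since $E_p\ge pL\ge\min(p,L)^2$, this example shows the largest possible gap between $E_p$ and $\min(p,L)$, up to a constant.

## 5 Conclusion and Future Work

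When individuals participate often enough, the noise needed to release a filtered and subsampled series is set by the energy of the filter in its strongest $p$-fraction of frequencies. Outside the range of Theorem 3, a factor $O(\log(1/\delta))$ remains between our $(\epsilon,\delta)$ bounds. Our lower bounds concern worst-case datasets of unrestricted size, with $J$ public and error measured at the sampled times. Including interpolation error under a smoothness model, and choosing $p$ and $h$ accordingly, is left open.

## Appendix A: Proof of Results

### A.1 Basic Facts

The number $\|u\|_S$ is the least $t$ such that $|\langle y,u\rangle|\le t\sqrt{y^\top Sy}$ for all $y$. Together with Cauchy–Schwarz, this gives

$$\|u_J\|_{S_{JJ}}\le\|u\|_S,\qquad\|Fu\|_{FF^\top}\le\|u\|_2,\qquad\|u+u'\|_{S+S'}^2\le\|u\|_S^2+\|u'\|_{S'}^2.\tag{3}$$

The last inequality, applied to $aN$ and $a'N'$, shows that sensitivities add when shapes are mixed:

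$$\|u\|_N\le a,\ \ \|u'\|_{N'}\le a'\quad\Longrightarrow\quad\|u+u'\|_{(aN+a'N')/(a+a')}\le a+a'.\tag{4}$$

If $S\succeq0$ is circulant and $\lambda$ is its $\lceil pT\rceil$-th largest eigenvalue, then

$$\max_{P\in\mathcal P}\tau(PS)=\tau\big((S-\lambda\,\mathrm{Id})_+\big)+p\lambda.\tag{5}$$

The inequality "$\le$" follows from $S\preceq(S-\lambda\,\mathrm{Id})_++\lambda\,\mathrm{Id}$. For equality, let $P$ be the spectral projection onto eigenvalues above $\lambda$, plus the multiple of the projection onto eigenvalue $\lambda$ that makes $\tau(P)=p$.

### A.2 Proof of Proposition 1

For $v\in V$ we have $\|v\|_2^2\le I$ and $v_t^2\le m:=\min(1,LI)$. Thus $\|v_J\|_2^2/m$ is a sum of independent variables in $[0,1]$ with mean at most $pI/m=p\max(I,1/L)$. The first claim is the multiplicative Chernoff bound.

For (1) we use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). A sum of independent $X_t\in[0,b]$ with $\sum_t\mathbb EX_t^2\le\nu$ exceeds its mean by more than $\sqrt{2\nu s}+bs/3$ with probability at most $e^{-s}$. Take $X_t=u_t^2\mathbf 1\{t\in J\}$, $b=\|u\|_\infty^2$, $\nu=pb\|u\|_2^2$ and $s=2\ell^2$. With probability at least $1-\delta'$,

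$$\|u_J\|_2^2\le p\|u\|_2^2+2\ell\sqrt p\,\|u\|_2\|u\|_\infty+\tfrac23\ell^2\|u\|_\infty^2\le\big(\sqrt p\,\|u\|_2+\ell\|u\|_\infty\big)^2.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

**Part (a).** Let $A'$ be the circulant matrix of $h'$, and let $N'=A'A'^\top/\|h'\|_2^2$, which is a noise shape. Fix $d\in\mathcal D$. By (3), for every $J$,

$$\|(A'd)_J\|_{N'_{JJ}}\le\sqrt I\,\|h'\|_2.$$

Also $\|A''d\|_2\le\sqrt I\|A''\|$ and $\|A''d\|_\infty\le\|h''\|_1$. By (1), with probability at least $1-\delta'$,

$$\|(A''d)_J\|_2\le\sqrt{pI}\,\|A''\|+\ell\|h''\|_1.$$

Mix $N'$ and $\mathrm{Id}$ as in (4), with these two right-hand sides as weights, omitting a part if it is zero. The resulting shape depends on neither $d$ nor $J$.

**Part (b).** Let $\mu$ be the $\lceil pT\rceil$-th largest of the $|\hat h_k|$. Define real vectors $a,b$ by $\hat b_k=\hat h_k\min(1,\mu/|\hat h_k|)$, with $\hat b_k=0$ when $\hat h_k=0$, and $a=h-b$. Then $|\hat b_k|\le\mu$ and $|\hat a_k|^2\le(|\hat h_k|^2-\mu^2)_+$. Parseval's identity and (5) give

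$$\|a\|_2^2+p\mu^2\le E_p.$$

We next localize $b$ in time. A cyclic shift of $h$ does not change $V$, $E_p$ or $w$, so assume the arc defining $w$ is $H=\{0,\dots,w-1\}$. Let $F=H-H\subseteq\mathbb Z_T$ and $\phi=w^{-1}\mathbf 1_F*\mathbf 1_H$. Then $0\le\phi\le1$, $\phi=1$ on $H$, and $\|\phi\|_2^2\le\|\phi\|_1=|F|\le2w$. By Cauchy–Schwarz and Parseval,

$$\frac1T\sum_k|\hat\phi_k|\le\frac{\sqrt{|F|\,w}}{w}\le\sqrt2 .$$

With pointwise products, set $h''=\phi b$ and $h'=\phi a+(1-\phi)h$, so that $h=h'+h''$. The transform of $\phi b$ is $T^{-1}\hat\phi*\hat b$, hence $\|A''\|\le\sqrt2\,\mu$. Therefore

$$\|h'\|_2+\sqrt p\,\|A''\|\le\|a\|_2+\tfrac14\sqrt{E_p}+\sqrt{2p}\,\mu\le\big(\sqrt3+\tfrac14\big)\sqrt{E_p}\le2\sqrt{E_p}.$$

Finally, $\|h''\|_1\le\|\phi h\|_1+\|\phi\|_2\|a\|_2\le1+\sqrt{2wE_p}$. Now apply part (a).

**Part (c).** Let $(\Sigma,\lambda)$ attain (2). Put $S=\Sigma+\lambda\,\mathrm{Id}$ and $N^*=(\Sigma+p\lambda\,\mathrm{Id})/\gamma_p^2$, which is a noise shape. If $\lambda=0$, then (3) gives $\|v_J\|_{N^*_{JJ}}\le\gamma_p$ for every $J$, and we are done.

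Otherwise split $v\in V$ into $v'=\Sigma S^{-1}v$ and $v''=\lambda S^{-1}v$. By (3) with $F=\Sigma^{1/2}$,

$$\|v'\|_\Sigma^2+\frac{\|v''\|_2^2}{\lambda}\le v^\top S^{-1}(\Sigma+\lambda\,\mathrm{Id})S^{-1}v=v^\top S^{-1}v\le1.\tag{6}$$

In particular $\|v'\|_\infty\le\sqrt{\tau(\Sigma)}\le\gamma_p$, so $\|v''\|_\infty\le\gamma_p+\Delta_\infty$.

By (1), with probability at least $1-\delta'$ we can write $v''_J=y+y'$ with $\|y\|_2\le\sqrt p\|v''\|_2$ and $\|y'\|_2\le\ell(\gamma_p+\Delta_\infty)$. By (3) and (6), $\|v'_J+y\|_{N^*_{JJ}}\le\gamma_p$. Mixing $N^*$ and $\mathrm{Id}$ as in (4) completes the proof. $\blacksquare$

### A.4 Proofs of Corollary 1 and Proposition 2

Fix neighbors whose filtered signals differ by $v\in V$. If $\|v_J\|_{N_{JJ}}\le\Delta$, then $v_J=N_{JJ}^{1/2}y$ for some $y$ with $\|y\|_2\le\Delta$. Given such a $J$, the two outputs are the images of $\mathcal N(0,\sigma^2\mathrm{Id})$ and $\mathcal N(y,\sigma^2\mathrm{Id})$ under one affine map. They therefore satisfy the $(\epsilon,\delta/2)$ inequality in both orders. The remaining sets $J$ have probability at most $\delta/2$. Averaging over $J$ proves privacy, and the error is $\sigma$ because $N$ has unit diagonal.

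For Proposition 2, both displayed bounds in the proof of Theorem 2(a) hold after multiplication by $\sqrt c$. Scaling both weights in (4) by $\sqrt c$ leaves the shape unchanged. So $\sqrt c\,\Delta$ is a $\delta'$-sensitivity for the same shape, and the argument above applies with $\sqrt c\,\epsilon$. $\blacksquare$

### A.5 Proof of Lemma 1

Circulant matrices commute, so $P:=Y^\top Y=YY^\top$. With $^+$ denoting the pseudoinverse, put

$$Z=\Pi_JY^\top,\qquad|Z|=(Z^\top Z)^{1/2},\qquad U=Z|Z|^+.$$

Then $\|U\|\le1$, $U^\top Z=|Z|$ and $U^\top=U^\top\Pi_J$.

Let $c=\sqrt{p(2-p)}$. We have $\mathbb E|Z|^2=pP$ and

$$\mathbb E|Z|^4=Y\,\mathbb E[\Pi_JP\Pi_J]\,Y^\top=Y\big(p^2P+p(1-p)\tau(P)\,\mathrm{Id}\big)Y^\top\preceq pc^2P.$$

For $s\ge0$, the inequality $s(s-c)^2(s+2c)\ge0$ rearranges to $s\ge\frac{3s^2}{2c}-\frac{s^4}{2c^3}$. Applying it to $|Z|$ and taking expectations gives

$$R:=\mathbb E|Z|\ \succeq\ \frac{3p}{2c}P-\frac{p}{2c}P=\frac pcP.$$

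The law of $J$ is shift invariant, so $R$ and $G:=\mathbb EU^\top$ are circulant. They satisfy $GY^\top=R$.

Define $W=PR^+U^\top$. Since $P$ and $R$ commute, $\|W\|\le c/p=\sqrt{(2-p)/p}$. Since $\ker R\subseteq\ker P=\ker Y$,

$$\mathbb EW=PR^+G=YR^+GY^\top=YR^+R=Y.$$

The columns of $W$ outside $J$ vanish. Take $W_J$ to be the remaining columns. $\blacksquare$

### A.6 Reduction to Data-Independent Noise

We include a proof of the reduction of Bhaskara et al. (2012) in the form needed for a random $J$.

**Lemma 2.** Let $M$ be a release mechanism with error $\sigma<\infty$ that satisfies either privacy notion of Definition 1. There is a random pair $(J,\xi)$, where $J$ has its usual law and $\xi\in\mathbb R^J$, such that $\mathbb E\|\xi\|_2^2\le pT\sigma^2$ and the following holds. If $Q_u$ denotes the law of $(J,\xi+u_J)$, then $Q_u$ and $Q_{u+v}$ satisfy the same privacy inequality as $M$, in both orders, for all $u\in\mathbb R^T$ and $v\in V$.

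*Proof.* Identify a dataset with its vector of multiplicities $\eta\in\mathbb N^{\mathcal D}$. Let $\nu_\eta$ be the law of $(J,z-(Ax)_J)$ on that dataset, and let $\bar\nu_n$ be the average of $\nu_\eta$ over $\eta\in\{0,\dots,n-1\}^{\mathcal D}$. These laws have second moments at most $pT\sigma^2$. Hence a subsequence converges weakly to a law $Q_0$ with the same bound and the same marginal for $J$.

Fix $v=Ad$, and let $\eta^+$ be $\eta$ with one more copy of $d$. Subtract the true answer for $\eta$ from both $M(\eta)$ and $M(\eta^+)$. This shows that $\nu_\eta$ and the translate of $\nu_{\eta^+}$ by $v_J$ satisfy the privacy inequality in both orders. The average of the $\nu_{\eta^+}$ is within total variation $1/n$ of $\bar\nu_n$, so it has the same limit.

Both privacy notions are bounds on an $f$-divergence, and these divergences are jointly convex and weakly lower semicontinuous. The inequality therefore passes to $Q_0$ and $Q_v$. Translating by $u_J$ gives the general case. $\blacksquare$

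For $(\epsilon,\delta)$-DP, iteration gives group privacy. If $u$ is a sum of $m$ elements of $V\cup(-V)$, then

$$Q_u(\mathcal E)\le e^{m\epsilon}\big(Q_0(\mathcal E)+m\delta\big).\tag{7}$$

### A.7 Proof of Theorem 3

Write $q=\ln(1/\delta)$, and note that $q\ge23$.

**Upper bound.** With $\delta'=\delta/2$ we have $\ell\le\sqrt q$, so

$$\ell\big(1+\sqrt{2wE_p}\big)\le\sqrt{3q(1+wE_p)}\le\sqrt{3IE_p/C}.$$

Theorem 2(b) gives $\Delta\le2.01\sqrt{IE_p}$. As $\ln(3/\delta)\le1.05q$, Corollary 1 gives error at most $3\sqrt{IE_pq}/\epsilon$.

**Lower bound.** Take a private mechanism with error $\sigma<\infty$, and let $(J,\xi)$ be given by Lemma 2. As before, assume $H=\{0,\dots,w-1\}$. Note that $T\ge I\ge6w$.

*Step 1: a short filter that captures the top energy.* We construct a circulant $Y$ with $Y^\top Y\in\mathcal P$ and

$$\|\Pi_{\{0,\dots,3w-1\}}Yh\|_2\ge\tfrac14\sqrt{E_p}.\tag{8}$$

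Let $P_0\in\mathcal P$ attain $E_p$, and let $f=\Pi_Hh$. Since $\|h-f\|_2\le\frac14\sqrt{E_p}$, we have $f^\top P_0f\ge\frac9{16}E_p$.

For $m\le T/2$, let $K_m$ have entries $(1-|s-t|/m)_+$, where $|s-t|$ is cyclic distance. This is the Gram matrix of the normalized indicators of arcs of length $m$. It is therefore positive semidefinite with unit diagonal.

Let $P=P_0\circ K_{2w}$ be the entrywise product. Then $\tau(P)=\tau(P_0)$ and $\mathrm{Id}-P=(\mathrm{Id}-P_0)\circ K_{2w}$, so the Schur product theorem gives $P\in\mathcal P$. On $H\times H$, the entries of $K_{2w}$ equal $\frac12$ plus half those of $K_w$. Hence

$$f^\top Pf=\tfrac12f^\top P_0f+\tfrac12f^\top(P_0\circ K_w)f\ge\tfrac9{32}E_p.$$

The trigonometric polynomial $\sum_{|j|<2w}P_{j0}e^{ij\omega}$ is nonnegative, because it is a combination of translates of the Fejér kernel whose weights are the eigenvalues of $P_0$ divided by $T$. Its coefficients are real and even. By the Fejér–Riesz theorem, it equals $|\sum_{t=0}^{2w-1}y_te^{it\omega}|^2$ for some real $y_0,\dots,y_{2w-1}$.

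The circulant matrix $Y$ of $y$ satisfies $Y^\top Y=P$, and $Yf$ is supported in $\{0,\dots,3w-1\}$. So the left side of (8) is at least

$$\|Yf\|_2-\|h-f\|_2\ge\Big(\sqrt{9/32}-\tfrac14\Big)\sqrt{E_p}\ge\tfrac14\sqrt{E_p}.$$

*Step 2: the test.* Let $W_J$ be given by Lemma 1 for this $Y$. Draw a uniformly random arc $B$ of length $I$ and a vector $g\sim\mathcal N(0,\mathrm{Id})$, independently of each other and of $(J,\xi)$. With $\operatorname{sign}0=0$, define

$$d=\operatorname{sign}\big(\Pi_B(YA)^\top\Pi_Bg\big),\qquad u=Ad,\qquad k=\Big\lfloor\frac q{8\epsilon}\Big\rfloor\ge\frac q{16\epsilon}.$$

The vector $d$ is a difference of two patterns in $\mathcal D$, so $ku$ is a sum of $2k$ elements of $V\cup(-V)$.

Put $\psi(z)=\Pi_BW_Jz$, and consider the event

$$\mathcal E=\big\{\langle g,\psi(z)\rangle>\sqrt{2q}\,\|\psi(z)\|_2\big\}.$$

When $z=\xi$, the vector $\psi(z)$ is independent of $g$, so $\mathcal E$ has probability at most $e^{-q}=\delta$. Let $\beta$ be its probability when $z=\xi+ku_J$. Apply (7) for each fixed $(B,g)$ and average. Using $q\le4\delta^{-1/4}$, we get

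$$\beta\le e^{2k\epsilon}(1+2k)\delta\le\frac{q\,\delta^{3/4}}\epsilon\le\frac{4\sqrt\delta}\epsilon\le\frac{4p}C.\tag{9}$$

*Step 3: moments.* Let $X_0=\langle g,\psi(\xi)\rangle$ and $X_1=\langle g,\psi(u_J)\rangle$. Since $J$ is independent of $(B,g)$, Lemma 1 gives

$$\mathbb EX_1=\mathbb E\langle g,\Pi_BYAd\rangle=\mathbb E\|\Pi_B(YA)^\top\Pi_Bg\|_1=\sqrt{2/\pi}\ \mathbb E\sum_{s\in B}\|\Pi_BYAe_s\|_2 .$$

Here $e_s$ is the $s$-th basis vector, so $YAe_s$ is $Yh$ shifted by $s$. At least $I/2$ steps $s\in B$ satisfy $s+\{0,\dots,3w-1\}\subseteq B$. By (8),

$$\mathbb EX_1\ge I\sqrt{E_p}/12 .$$

Next we use $\|W_J\|^2\le2/p$. Each step lies in $B$ with probability $I/T$, so

$$\mathbb EX_0=0,\qquad\mathbb EX_0^2=\mathbb E\|\psi(\xi)\|_2^2=\frac IT\,\mathbb E\|W_J\xi\|_2^2\le2I\sigma^2 .$$

Also $\mathbb E\|\psi(u_J)\|_2^2\le\frac2p\mathbb E\|u_J\|_2^2=2\,\mathbb E\|u\|_2^2\le2I$.

Finally, $d=\Pi_Bd$ and $\|d\|_2^2\le I$, so $X_1^2\le I\,\|(\Pi_BW_JA_J\Pi_B)^\top g\|_2^2$. Therefore

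$$\mathbb EX_1^2\le\frac{2I}p\,\mathbb E\|A_J\Pi_B\|_F^2=2I^2L\le\frac{2I^2E_p}p .$$

*Step 4: conclusion.* Let $z=\xi+ku_J$ and $X=\langle g,\psi(z)\rangle=X_0+kX_1$. Pointwise, $X\le\sqrt{2q}\,\|\psi(z)\|_2+X\mathbf 1_{\mathcal E}$. Taking expectations and applying Cauchy–Schwarz,

$$\frac{kI\sqrt{E_p}}{12}\le2\sqrt{qI}\,(\sigma+k)+\sqrt\beta\,\Big(\sqrt{2I}\,\sigma+kI\sqrt{2E_p/p}\Big).$$

By (9), $\sqrt{2\beta/p}\le1/24$. It follows that $kI\sqrt{E_p}/24\le3\sqrt{qI}\,(\sigma+k)$. Since $\sqrt{IE_p/q}\ge\sqrt C\ge144$,

$$\sigma\ge k\Big(\frac1{72}\sqrt{\frac{IE_p}q}-1\Big)\ge\frac k{144}\sqrt{\frac{IE_p}q}\ge\frac{\sqrt{IE_pq}}{2304\,\epsilon}.\qquad\blacksquare$$

### A.8 Proof of Theorem 4

We first show that letting the covariance depend on $J$ saves at most a factor $2-p$.

**Lemma 3.** Suppose matrices $\Gamma_J\succeq0$ on $\mathbb R^J$ satisfy $\mathbb E\|v_J\|_{\Gamma_J}^2\le1$ for each $v\in V$. Then $\mathbb E\operatorname{tr}\Gamma_J\ge pT\gamma_p^2/(2-p)$.

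*Proof.* Let $\mathcal S$ be the convex set of circulant $S\succeq0$ with $vv^\top\preceq S$ for all $v\in V$. By (2) and (5), $\max_{P\in\mathcal P}\tau(PS)\ge\gamma_p^2$ for each $S\in\mathcal S$. The set $\mathcal P$ is compact and convex. The minimax theorem therefore gives $P^*\in\mathcal P$ with $\tau(P^*S)\ge\gamma_p^2$ for all $S\in\mathcal S$.

For $\eta\in(0,1)$, the matrix $P=(1-\eta)P^*+\eta p\,\mathrm{Id}$ is invertible and lies in $\mathcal P$. Apply Lemma 1 to $Y=P^{1/2}$, and set

$$S_0=Y^{-1}\,\mathbb E[W_J\Gamma_JW_J^\top]\,Y^{-1}.$$

For $v\in V$ and any $y$, Cauchy–Schwarz gives

$$|\langle y,v\rangle|=\big|\mathbb E\langle W_J^\top Y^{-1}y,v_J\rangle\big|\le\sqrt{y^\top S_0y}\ \sqrt{\mathbb E\|v_J\|_{\Gamma_J}^2}\le\sqrt{y^\top S_0y}.$$

Thus $vv^\top\preceq S_0$. Since $V$ is shift invariant, the average $S$ of the conjugates of $S_0$ by cyclic shifts belongs to $\mathcal S$. Hence

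$$(1-\eta)\gamma_p^2\le\tau(PS)=\tau(PS_0)=\frac1T\,\mathbb E\operatorname{tr}(W_J\Gamma_JW_J^\top)\le\frac{2-p}{pT}\,\mathbb E\operatorname{tr}\Gamma_J .$$

Let $\eta\to0$. $\blacksquare$

**Upper bound.** With $\delta'=\delta/2$ we have $\ell\ge1$, so Theorem 2(c) gives $\Delta\le2\ell(\gamma_p+\Delta_\infty)$. Apply Corollary 1.

**Lower bound.** Take a private mechanism with error $\sigma<\infty$, and let $(J,\xi)$ be given by Lemma 2. Put $\Gamma_J=\mathbb E[\xi\xi^\top\mid J]$ and $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

Fix $v\in V$. Call $J$ *bad for $v$* if $k\|v_J\|_{\Gamma_J}>6$, and let $\beta$ be the probability of this. For each bad $J$, choose $y_J$ with $k\langle y_J,v_J\rangle>6\sqrt{y_J^\top\Gamma_Jy_J}$. By Markov's inequality,

$$\Pr\big\{|\langle y_J,\xi\rangle|\ge\tfrac k2\langle y_J,v_J\rangle\ \big|\ J\big\}\le\tfrac19 .$$

Let $\mathcal E$ be the event that $J$ is bad and $\langle y_J,z\rangle\ge\frac k2\langle y_J,v_J\rangle$. Then $Q_0(\mathcal E)\le\beta/9$ and $Q_{kv}(\mathcal E)\ge8\beta/9$. By (7), $8\beta/9\le e(\beta/9+\delta/\epsilon)$, so

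$$\beta\le5\delta/\epsilon\le p/8 .$$

To bound $\Delta_\infty$, fix a step $t$. By shift invariance, some $v\in V$ has $|v_t|=\Delta_\infty$. With probability at least $7p/8$, the set $J$ contains $t$ and is not bad for this $v$, in which case $(\Gamma_J)_{tt}\ge k^2\Delta_\infty^2/36$. Summing over $t$ gives $\sigma^2\ge\frac78k^2\Delta_\infty^2/36$. Hence $\Delta_\infty\le13\epsilon\sigma$.

To bound $\gamma_p$, let $S=\Sigma+\lambda\,\mathrm{Id}$ come from an optimal pair in (2), so that $p\,\tau(S)\le\gamma_p^2$. Define

$$\Gamma'_J=\frac{72}{k^2}\Gamma_J+\frac p4S_{JJ}.$$

Then $\|v_J\|_{\Gamma'_J}^2$ is at most $1/2$ when $J$ is not bad for $v$, and it is always at most $4/p$. Its mean is therefore at most $1$. Lemma 3 gives

$$\frac{\gamma_p^2}2\le\frac{\mathbb E\operatorname{tr}\Gamma'_J}{pT}\le\frac{72\sigma^2}{k^2}+\frac{\gamma_p^2}4,$$

so $\gamma_p\le34\epsilon\sigma$. Adding the two bounds completes the proof. $\blacksquare$

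### A.9 Proof of Theorem 5

**Lower bound.** Take $(J,\xi)$ from Lemma 2, and put $\Gamma_J=\mathbb E[\xi\xi^\top\mid J]$. Fix $v\in V$, and let $\chi_J$ be the $\chi^2$-divergence of $Q_v$ from $Q_0$ conditional on $J$. The marginals of $J$ agree, so $\mathbb E\chi_J\le\chi$.

Let $r_J$ be the conditional likelihood ratio. For every $y$, the Hammersley–Chapman–Robbins argument gives

$$|\langle y,v_J\rangle|=\big|\mathbb E[(r_J(\xi)-1)\langle y,\xi\rangle\mid J]\big|\le\sqrt{\chi_J}\sqrt{y^\top\Gamma_Jy}.$$

Thus $\mathbb E\|v_J\|_{\Gamma_J}^2\le\chi$. Lemma 3, applied to $\chi\Gamma_J$, yields $\chi\sigma^2\ge\gamma_p^2/(2-p)$.

**Upper bound.** Let $(\Sigma,\lambda)$ attain (2), and put $t=p\ln(1+\chi/p)$. Add Gaussian noise of covariance $(\Sigma+p\lambda\,\mathrm{Id})/t$ to $Ax$, and release the coordinates in $J$. The squared error is $\gamma_p^2/t$.

Fix $v\in V$, and let $F=\|v_J\|^2_{(\Sigma+p\lambda\mathrm{Id})_{JJ}}$. If $\lambda=0$, then $F\le1$. Otherwise, with the splitting used in (6),

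$$F\le\|v'\|_\Sigma^2+\frac{\|v''_J\|_2^2}{p\lambda}.$$

In both cases $\mathbb EF\le1$ and $0\le F\le1/p$. The $\chi^2$-divergence between neighboring outputs equals $\mathbb Ee^{tF}-1$ in either order. By convexity of the exponential on $[0,1/p]$, this is at most $p(e^{t/p}-1)=\chi$. $\blacksquare$

### A.10 Proof of Corollary 2

We have $L\ge h_0^2\ge p$, so $E_p\ge pL\ge p^2$. For $P\in\mathcal P$, the triangle inequality gives $\sqrt{h^\top Ph}\le\sqrt p\sqrt{P_{00}}+r^{-1/2}\le2p$, so $E_p\le4p^2$. The width is at most $r\le2p^{-2}$ at every sampling rate. Theorem 3 therefore applies, and Algorithm 1 has error at most $6p\,\sigma_0$.

For (ii), restricting to an independent $J$ does not change the error per sample. Apply Theorem 3 to the same filter at sampling rate $1$, where the top energy is $L\ge p$. It bounds this error below by $\sqrt p\,\sigma_0/2304$.

For (i), let $\sigma^2$ be the noise variance, and take $q$ and $k$ as in Section A.7. The vector $v=A\mathbf 1_{\{0,\dots,I-1\}}$ equals $1$ on at least $I/2$ steps. By Chebyshev's inequality, $\|v_J\|_2^2\ge pI/4$ with probability at least $1/2$.

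The event $\{\langle v_J,z\rangle>\sigma\sqrt{2q}\,\|v_J\|_2\}$ has probability at most $\delta$ on the empty dataset. By group privacy and the estimate in (9), it has probability below $1/4$ on the dataset consisting of $k$ copies of this pattern. If $k\sqrt{pI/4}\ge\sigma\sqrt{2q}$, that probability would be at least $1/4$. Hence

$$\sigma\ge k\sqrt{\frac{pI}{8q}}\ge\frac{\sqrt p\,\sigma_0}{46}.\qquad\blacksquare$$
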